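\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\step}[1]{\medskip\textit{\underline{#1}}}

\begin{document}
\title{The optimal loss in time- and step-size-uniform concentration for matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Rinaldo proved a time-uniform bound for products $\bm Z_n$ of bounded i.i.d.\ positive-semidefinite perturbations of the identity, with the loss of a factor $\|\E\bm Z_n\|$. We determine how far this factor can be reduced when the bound must also hold over an arbitrary family of step-size schedules, measured by its Rademacher width. In each fixed dimension $d\ge2$, under a smallness condition analogous to theirs, the optimal factor for $\|\E\bm Z_n\|\le M$ has order $\sqrt{\log\log\log M}$. The lower bound uses two rank-one $2\times2$ matrices and non-monotone schedules. It also yields a family whose weighted noise sums are uniformly small, while the normalized products are almost surely unbounded.
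\end{abstract}

\section{Introduction}

Consider i.i.d.\ real positive-semidefinite (PSD) $d\times d$ matrices $\bm X_1,\bm X_2,\dots$ with mean $\bm\Sigma$ and $\|\bm X_i-\bm\Sigma\|\le L$ almost surely, where $\|\cdot\|$ is the operator norm. A \emph{schedule} is a sequence $\eta=(\eta_i)$ of nonnegative step sizes. It determines the product behind Oja's algorithm,
\[
\bm Z_n(\eta):=(\bm I_d+\eta_n\bm X_n)\cdots(\bm I_d+\eta_1\bm X_1).
\]
Given a deterministic family $\cH$ of schedules, we study inequalities of the form
\begin{equation}\label{goal}
\Pp\big(\exists\eta\in\cH,\ \exists n:\ \|\bm Z_n(\eta)-\E\bm Z_n(\eta)\|>t(\delta,\eta,n)\big)\le\delta .
\end{equation}
Such an inequality remains valid when both the time and the schedule are picked after looking at the data.

For one schedule and one time, concentration was established in \cite{HW,KMS,HNTW}. Pham and Rinaldo \cite{PR} made the bound of \cite{HNTW} uniform in time, with an extra factor $\|\E\bm Z_n\|$ that they describe as sub-optimal. For one schedule this factor can be dropped from their theorem: since $\|(\bm I_d+\eta_n\bm\Sigma)^{-1}\|\le1$, the process $\|\bm Z_n-\E\bm Z_n\|$ is already a submartingale. General maximal inequalities for recursions with predictable contractions are given in \cite{NV}. Any-time bounds for Oja's iterates appear in \cite{PRS} for deterministic steps and in \cite{BR} for predictable steps. These martingale arguments do not apply to a schedule selected in hindsight, and we know of no earlier bound \eqref{goal} for general families.

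For the sums $\sum_i\eta_i(\bm X_i-\bm\Sigma)$, uniformity over $\cH$ is paid for by the Rademacher width of $\cH$. One might expect a contraction principle that passes from sums to products and again removes the factor of \cite{PR}. This note shows that no such principle holds, even for $d=2$. A factor growing with $\|\E\bm Z_n\|$ is necessary, and we find its exact order in every fixed dimension. The obstruction is the square variation of a random walk \cite{Taylor,Qian,LL}.

\section{Settings and results}

Throughout, $c,C>0$ are universal constants that may change between occurrences, and $\ve_1,\ve_2,\dots$ are independent uniform signs. Assume $\mu:=\|\bm\Sigma\|>0$ and $L>0$, and define
\begin{align*}
\bm E_n&:=\E\bm Z_n(\eta); & M_n&:=\|\bm E_n\|=\prod_{i\le n}(1+\mu\eta_i);\\
q&:=2+\log(d/\delta); & B_u(\cH)&:=L\sup_n\Big(\E\sup_{\eta\in\cH}\Big|\sum_{i\le n}\eta_i\ve_i\Big|^u\Big)^{1/u}.
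\end{align*}
Put $\ell_1(x):=\log(e+x)$, $\ell_2:=\ell_1\circ\ell_1$ and $\ell_3:=\ell_1\circ\ell_2$.

Call $\phi\ge1$ \emph{admissible} for $(d,M)$ if, for every law as above in dimension $d$, every $\delta\in(0,1)$ and every family satisfying
\begin{equation}\label{small}
\phi\,B_q(\cH)\le1,
\end{equation}
we have
\begin{equation}\label{adm}
\Pp\big(\exists\eta\in\cH,\ \exists n:\ M_n\le M\text{ and }\|\bm Z_n-\bm E_n\|>\phi\,M_nB_q(\cH)\big)\le\delta .
\end{equation}
Let $\phi_d(M)$ be the infimum of the admissible factors. A single schedule of length $n$ has $B_q\le\sqrt{qV_n}$, where $V_n=L^2\sum_{i\le n}\eta_i^2$. So \eqref{small} and \eqref{adm} have the shape of the hypothesis and the conclusion of \cite{PR}, where the role of $\phi$ is played by a multiple of $\|\bm E_n\|$. The main result identifies the best factor.

\begin{thm}\label{main}
For all $d\ge2$ and $M\ge1$,
\[
c\sqrt{1+\frac{\ell_3(M)}{\log d}}\ \le\ \phi_d(M)\ \le\ C\min\{d,\ell_2(M)\}^{3/2}\sqrt{1+\frac{\ell_3(M)}{\log d}} .
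\]
In particular, for fixed $d\ge2$, the factor $\phi_d(M)$ has order $\sqrt{\log\log\log M}$ as $M\to\infty$.
\end{thm}

The lower bound comes from the following example.

\begin{thm}\label{example}
Let
$\bm X_i=\left(\begin{smallmatrix}2&\ve_i\\ \ve_i&1/2\end{smallmatrix}\right)$,
which is PSD of rank one, with $L=1$. For every $\epsilon\in(0,1)$ there is $M_0$ with the following property. If $M\ge M_0$ and $1/\log\log M\le v\le1$, then there are $n$ and a finite family $\cH$ such that $M_n\le M$ on $\cH$, $B_u(\cH)\le2\sqrt{uv}$ for all $u\ge2$, and
\[
\Pp\Big(\max_{\eta\in\cH}\frac{\|\bm Z_n-\bm E_n\|}{M_n}\ge(\log\log M)^{(1-\epsilon)v}-1\Big)\ge1-\epsilon .
\]
Moreover, for every $\gamma\in(0,1]$ there is a countable family with $B_u(\cH)\le\gamma\sqrt u$ for all $u\ge2$ and
\[
\sup_{\eta\in\cH}\sup_n\frac{\|\bm Z_n-\bm E_n\|}{M_n}=\infty\qquad\text{almost surely.}
\]
\end{thm}

For this law $\|\sum_i\eta_i(\bm X_i-\bm\Sigma)\|=|\sum_i\eta_i\ve_i|$. Thus, in the last family, the supremum of all weighted noise sums is sub-Gaussian at the arbitrarily small scale $\gamma$. The next theorem shows that a power of $\log\log M$ is the worst possible growth for small width and fixed dimension, and that the loss affects only the second-order term.

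\begin{thm}\label{upper}
Let $\cH$ be any family, $\delta\in(0,1)$ and $B=B_q(\cH)$.

\emph{(a)} Let $k_\Sigma\le d$ be the number of distinct eigenvalues of $\bm\Sigma$, and put $\kappa:=\min\{k_\Sigma,\ell_2(M_n)\}$. With probability at least $1-\delta$, for all $\eta\in\cH$ and all $n$ such that $\kappa^3B^2\le1$,
\begin{equation}\label{ub}
\frac{\|\bm Z_n-\bm E_n\|}{M_n}\le CB+\exp\Big\{C\kappa^3B^2\Big(1+\frac{\ell_3(M_n)}{q}\Big)\Big\}-1 .
\end{equation}

\emph{(b)} The term $CB$ is needed for every family. If $B\le1$ and $\delta\le1/100$, there is a diagonal law, with the same $d$ and $L$, under which $\sup_{\eta,n}\|\bm Z_n-\bm E_n\|/M_n\ge cB$ with probability greater than $\delta$.
\end{thm}

All the proofs use the following normalization. Rescale so that $L=1$, and set
\[
\bD_i:=\bm X_i-\bm\Sigma,\qquad \bm A:=\bm I_d-\bm\Sigma/\mu,\qquad z_i:=\frac{\eta_i}{1+\mu\eta_i},\qquad s_i:=\mu z_i\in[0,1).
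\]
Then $0\preceq\bm A\preceq\bm I_d$, $\sum_{i\le n}s_i\le\log M_n$, and
\[
\bm F_i:=\frac{\bm I_d+\eta_i\bm X_i}{1+\mu\eta_i}=\bm G_i+z_i\bD_i,\qquad \bm G_i:=\bm I_d-s_i\bm A .
\]
For a set $J$ of indices, $\bm F_J$ and $\bm G_J$ denote the products over $J$, with later factors on the left. In particular, $(\bm Z_n-\bm E_n)/M_n=\bm F_{[1,n]}-\bm G_{[1,n]}$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{example}.} A long run of very small steps adds almost nothing to the width, but it acts on the product as the projection $\bm P=e_1e_1^\top$. We insert these projections at the times that maximize the square variation of the remaining noise. Here $\eta_i=z_i/(1-2z_i)$ and
\[
\bm F_i=\bm I_2+z_i\bm N_i,\qquad \bm N_i=\begin{pmatrix}0&\ve_i\\ \ve_i&-3/2\end{pmatrix},\qquad\|\bm N_i\|=2 .
\]
Asymptotic statements are for $M\to\infty$, uniformly in $v$.

\step{Step 1: Constructing the family.} Let $b$ be the largest integer with $4b^{12}\le\log M$, and put $m=b^6$ and $y=\sqrt{v/m}$. Then $\log\log b=\log\log\log M+O(1)$, and $v\ge1/b$ for large $M$.

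Take $m$ \emph{active} indices, each followed by a \emph{pause} of $m^8$ indices, so that $n=m+m^9$. Every schedule has $z_i=y$ at the active indices and $z_i=0$ for $i>n$. Each pause is either \emph{off}, with $z_i=0$ throughout, or \emph{on}, with $z_i=m^{-7}$ throughout. Let $\cH$ consist of these $2^m$ schedules.

Since $\eta_i=(1+o(1))z_i$, we have $\log M_n\le2\sum_i\eta_i\le4m^2\le\log M$. Khintchine's inequality, applied to the active indices and to each pause separately, gives
\[
B_u(\cH)\le(1+o(1))\sqrt u\,\big(\sqrt v+m\cdot m^{-7}\cdot m^4\big)\le2\sqrt{uv}.
\]

\step{Step 2: A pause acts as a projection.} Let $K$ be a pause that is on. Then $\|\bm G_K-\bm P\|\le e^{-m}$. Distinct monomials in the signs are orthogonal, so in the Frobenius norm
\[
\E\|\bm F_K-\bm G_K\|_F^2\le2\big((1+m^{-14})^{m^8}-1\big)\le4m^{-6}.
\]
By Chebyshev's inequality, with probability at least $1-16/m$, each of the $m$ pauses satisfies
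\begin{equation}\label{pause}
\|\bm F_K-\bm P\|\le m^{-2}\quad\text{when it is on.}
\end{equation}

\step{Step 3: Choosing the schedule.} Write $S_J=\sum_{i\in J}\ve_i$. By \cite[Theorem 1]{LL}, the maximum of $\sum_JS_J^2$ over partitions of $\{1,\dots,b\}$ into intervals is almost surely $(2+o(1))\,b\log\log b$.

Divide the active indices into $m/b$ consecutive groups of size $b$, and take a maximizing partition in each group. By Markov's inequality, with probability $1-o(1)$, the maximum is at least $2(1-\epsilon/4)b\log\log b$ in all but a fraction $\epsilon/4$ of the groups. We then have a partition $\pi$ of the active indices, with pieces of size at most $b$, such that
\begin{equation}\label{sq}
\sum_{J\in\pi}S_J^2\ge2(1-\epsilon/2)\,m\log\log b .
\end{equation}
Switch on exactly those pauses that follow the last index of a piece.

\step{Step 4: Evaluating the product.} For $J\in\pi$, let $f_J=(\bm F_J)_{11}$. We have $(\bm N_i)_{11}=0$, $(\bm N_l\bm N_i)_{11}=\ve_l\ve_i$ and $y|J|\le b^{-2}$. Expanding in $y$ gives $\|\bm F_J-\bm I_2\|=O(b^{-2})$ and
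\[
\log f_J=\frac{y^2}{2}\big(S_J^2-|J|\big)+O(y^3|J|^3).
\]
The errors add up to $O(y^3b^2m)=O(v/b)$. Hence, by \eqref{sq},
\[
\sum_{J\in\pi}\log f_J\ge v\big((1-\epsilon/2)\log\log b-1\big).
\]
Let $K$ be the pause after $J$, and let $x=x_1(e_1+re_2)$ with $x_1>0$ and $|r|\le4m^{-2}$. By \eqref{pause}, the first coordinate of $\bm F_K\bm F_Jx$ is $x_1(f_J+O(m^{-2}))\ge x_1/2$. The second is at most $2m^{-2}x_1$ in absolute value. So $\bm F_K\bm F_Jx$ has the same form as $x$. Starting from $e_1$ and iterating over at most $m$ pieces, we obtain
\[
\log\frac{(\bm Z_n)_{11}}{M_n}=\sum_{J\in\pi}\log f_J+O(1/m)\ge(1-\epsilon)\,v\log\log\log M
\]
for large $M$. Since $(\bm E_n)_{11}=M_n$, the first assertion follows.

For the second, apply the first for each $k\ge1$, with $\epsilon=2^{-k}$, $v=\gamma^24^{-k-1}$, and $M$ so large that the lower bound exceeds $k$. The union of these families has $B_u\le\sum_k\gamma2^{-k}\sqrt u=\gamma\sqrt u$. Its supremum exceeds $k$ with probability at least $1-2^{-k}$, for every $k$. \qed

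\bigskip
\noindent\textbf{Proof of Theorem \ref{upper}(a).} We use probability only for the terms of degree one and two in the noise. The higher degrees are then summed deterministically, as in the theory of rough paths \cite{Lyons,Davie}. We may assume $0<B\le1$. Note that $z_i\le\eta_i\le B$.

For bounded $T\subset\R^n$, let $\beta_u(T)$ be the $L^u$ norm of $\sup_{z\in T}|\sum_iz_i\ve_i|$. Hypercontractivity gives
\begin{equation}\label{hyper}
\beta_u(T)\le\sqrt{(u-1)/(p-1)}\ \beta_p(T),\qquad 1<p\le u .
\end{equation}
Applying a $1$-Lipschitz function that vanishes at $0$ to all coordinates multiplies $\beta_u$ by at most $2$. This is the contraction principle \cite[Theorem 4.12]{LT}.

Fix a horizon $n$. Let $T\subset\R^n$ consist of the vectors $(z_1,\dots,z_k,0,\dots,0)$ with $k\le n$ and $\eta\in\cH$. Doob's inequality and the contraction principle give $\beta_q(T)\le4B$. It suffices to bound $\bm F_{[1,n]}-\bm G_{[1,n]}$ for all $z\in T$, because the events on which \eqref{ub} fails by time $n$ increase with $n$.

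Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\bm A$. Let $\bm P_j$ be the orthogonal projection onto the span of the first $j$ vectors of a corresponding orthonormal eigenbasis, with $\bm P_0=0$.

\step{Step 1: Replacing the family by a sequence.} Let $u\ge2$ and $\beta=\beta_u(T)$. We claim that there are $a^1,a^2,\ldots\in\R^n$ with
\begin{equation}\label{hull}
|a^k|_2\le\frac{C\beta}{\sqrt{u+\log k}},\qquad
T\subset\overline{\mathrm{conv}}\big(\{a:|a|_1\le C\beta\}\cup\{a^1,a^2,\dots\}\big).
\end{equation}
This is a moment version of \cite[Corollary 1.2]{BL}. Write $w(\cdot)$ for Gaussian width. The Bednorz--Lata{\l}a theorem \cite[Theorem 1.1]{BL} gives $T\subset T_1+T_2$ with $\sup_{T_1}|a|_1\le C\beta$ and $w(T_2)\le C\beta$. After unused points are discarded, every $a\in T_2$ satisfies $\beta_u(\{a\})\le C\beta$. By Hitczenko's estimate \cite{Hit}, any $a$ splits as $a'+a''$ with $|a'|_1+\sqrt u\,|a''|_2\le C\beta_u(\{a\})$.

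Subtract from each point of $T_2$ its nearest point in the $\ell_1$ ball of radius $C\beta$. This map is $1$-Lipschitz. Its image $T_3$ has $\sup_{T_3}|a|_2\le C\beta/\sqrt u$, and $w(T_3)\le C\beta$ by the Sudakov--Fernique inequality.

The majorizing measure theorem \cite{Tal} provides sets $A_r\subset T_3$ with $|A_r|\le2^{2^r}$ and $\sum_r2^{r/2}\mathrm{dist}(a,A_r)\le Cw(T_3)$ for all $a\in T_3$. Chain from the origin through nearest points in $A_r$, $r\ge r_0$, where $u\le2^{r_0}<2u$. This writes $a=\sum_{r\ge r_0}y_r$ with $\sum_r2^{r/2}|y_r|_2\le C\beta$, and each $y_r$ takes at most $2^{2^{r+1}}$ values. Hence $T_3$ lies in the closed convex hull of $0$ and the vectors $C\beta2^{-r/2}y_r/|y_r|_2$. Listing these vectors by increasing $r$, and doubling the constants, proves \eqref{hull}.

\step{Step 2: The linear term for one vector.} Define the seminorm
\[
\sU(a):=\max_{j(\cdot)}\Big\|\sum_ia_i\bD_i\bm P_{j(i)}\Big\|,
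\]
where $j(\cdot)$ ranges over the monotone maps from $[1,n]$ to $\{0,\dots,d\}$. We prove
\begin{equation}\label{U}
\E\,\sU(a)\le C|a|_2\sqrt{\log2d}.
\end{equation}
Two standard matrix inequalities from \cite{Tropp} will be used. For independent symmetric matrices, $\E\operatorname{tr}\exp(\sum_i\bm Y_i)\le\operatorname{tr}\exp(\sum_i\log\E e^{\bm Y_i})$. For independent centered $d\times d$ matrices with $\|\bm Y_i\|\le y_i$, the matrix Hoeffding inequality and Doob's inequality give
\begin{equation}\label{hoef}
\Pp\Big(\max_k\Big\|\sum_{i\le k}\bm Y_i\Big\|>C|y|_2\sqrt{\log2d+x}\Big)\le e^{-x},\qquad x\ge0 .
\end{equation}
We also use a clock. Given weights $c_i>0$ with sum $1$, put $\tau_i=c_1+\dots+c_{i-1}+c_i/2$. The \emph{span} of an integer interval $J$ is $\tau_{\max J}-\tau_{\min J}$, and
\begin{equation}\label{span}
c(J):=\sum_{i\in J}c_i\le2\,\mathrm{span}(J)\qquad\text{if }|J|\ge2 .
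\end{equation}

Normalize $|a|_2=1$, discard zero coordinates, and take $c_i=a_i^2$. By time reversal it suffices to treat nonincreasing $j(\cdot)$. With $\bm S_J=\sum_{i\in J}a_i\bD_i$, the sum equals $\sum_j\bm S_{[1,n_j]}(\bm P_j-\bm P_{j-1})$ for some nonincreasing $(n_j)$. The terms with $n_j=n$ contribute at most $\|\bm S_{[1,n]}\|$, which is covered by \eqref{hoef}. For the other terms put $x_j=\tau_{n_j+1}$.

For a half-open dyadic interval $D\subset[0,1)$ with halves $D^-,D^+$, let
\[
\bm S_D=\sum_{i:\,\tau_i\in D}a_i\bD_i,\qquad\bm\Pi_D=\sum_{j:\,x_j\in D}(\bm P_j-\bm P_{j-1}).
\]
Decomposing $[0,x_j)$ dyadically, as in the Rademacher--Menshov theorem, turns the remaining sum into
\[
\sum_{m\ge0}\bm T_m,\qquad\bm T_m=\sum_{|D|=2^{-m}}\bm S_{D^-}\bm\Pi_{D^+}.
\]
Only those $D$ with a point $\tau_i$ in each half contribute, and we restrict all sums to them. By \eqref{span}, each such $D$ has weight at most $2|D|$.

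Let $\widehat D$ be the ancestor of $D$ of length $2^{-m'}$, where $m'=\lfloor m/2\rfloor$. The projections $\bm\Pi_{D^+}$ at one level are mutually orthogonal, so
\[
\bm T_m\bm T_m^\top=\sum_D\bm S_{D^-}\bm\Pi_{D^+}\bm S_{D^-}\preceq\sum_D\bm Y_D,\qquad\bm Y_D:=\bm S_{D^-}\bm\Pi_{\widehat D}\bm S_{D^-}.
\]
Since $(x_j)$ is monotone, the system $(\bm\Pi_{\widehat D})$ is determined by its ranks. It therefore takes at most $(d+1)^{2^{m'}}$ values. Fix one of them. The $\bm Y_D$ are independent, and
\[
\sum_D\E\bm Y_D\preceq2^{1-m'}\sum_{\widehat D}\E\big[\bD_1\bm\Pi_{\widehat D}\bD_1\big]\preceq2^{1-m'}\bm I_d .
\]

In the expansion of $\E\bm Y_D^p$, a term vanishes if some index occurs exactly once. Let $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered and all their higher moments are at least $1$. Hence
\[
\|\E\bm Y_D^p\|\le\E\Big(\sum_{\tau_i\in D^-}|a_i|\xi_i\Big)^{2p}\le p!\,(C2^{-m})^p .
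\]
It follows that $\log\E e^{t\bm Y_D}\preceq t\,\E\bm Y_D+Ct^24^{-m}\bm I_d$ for $0<t\le c2^m$. Sum the trace inequality over all systems and take $t=c2^{3m/4}$. This gives
\[
\E\max_{j(\cdot)}\|\bm T_m\|^2\le2^{1-m'}+Ct2^{-m}+\frac{C2^{m'}\log2d}{t}\le C2^{-m/4}\log2d .
\]
The square roots are summable in $m$, which proves \eqref{U}.

\step{Step 3: The square variation for one pair of vectors.} Let $(\bD_i')$ be an independent copy of $(\bD_i)$. Primes denote quantities built from this copy. For $a,b\in\R^n$, define
\begin{align*}
\bm S_J(a)&:=\sum_{i\in J}a_i\bD_i, & \sV_N(a)&:=\max\Big(\sum_{k\le N}\|\bm S_{J_k}(a)\|^2\Big)^{1/2},\\
\mathbb S^j_J(a,b)&:=\sum_{i<l\text{ in }J}a_ib_l\,\bD_l'\bm P_j\bD_i, & \sW_N(a,b)&:=\max\sum_{k\le N}\max_j\|\mathbb S^j_{J_k}(a,b)\|.
\end{align*}
The outer maxima are over disjoint, possibly empty, intervals $J_1,\dots,J_N$. We prove
\begin{equation}\label{VW}
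\E\,\sV_N(a)^2+\E\,\sW_N(a,b)\le C\big(\log2d+\ell_2(N)\big)\qquad\text{if }|a|_2=|b|_2=1 .
\end{equation}
The covering argument follows the scalar one of \cite{Taylor,LL}.

Use the clock with $c_i=(a_i^2+b_i^2)/2$, discarding zero weights. For an interval $K$, let $\zeta_K$ be the maximum of $\|\bm S_J(a)\|^2+\|\mathbb S_J^j(a,b)\|$ over all $j$ and all intervals $J\subset K$. Then
\begin{equation}\label{zeta}
\Pp\big(\zeta_K>C_1\,c(K)(\log2d+x)\big)\le e^{-x},\qquad x\ge0,
\end{equation}
for a universal $C_1$. Indeed, \eqref{hoef} controls $\bm S_J(a)$ and $\bm S_J'(b)$ on the initial segments $J$ of $K$, and hence on all subintervals. Conditionally on $(\bD_i)$, it also controls $\mathbb S^j_J$ on initial segments, because the $l$th summand has norm at most $|b_l|\max_{J\subset K}\|\bm S_J(a)\|$. A union bound handles $j$. For a general $J$, let $J_0$ be the part of $K$ before $J$, and use
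\[
\mathbb S^j_J=\mathbb S^j_{J_0\cup J}-\mathbb S^j_{J_0}-\bm S_J'(b)\,\bm P_j\,\bm S_{J_0}(a).
\]

Now take disjoint $J_1,\dots,J_N$. Singletons contribute at most $1$ in total. Any other nonempty $J_k$ has span in $(2^{-m-1},2^{-m}]$ for some $m=m_k\ge0$. It then lies in a window
\[
K_{m,r}=\{i:\ r2^{-m}\le\tau_i<(r+2)2^{-m}\},\qquad0\le r<2^m .
\]
Keep only the windows with at least two indices. They have weight at most $4\cdot2^{-m}$. Each window is used at most four times, and $\sum_k2^{-m_k}\le2$. With $t_m=4C_12^{-m}(\log2d+2\log(m+2))$, the sums defining $\sV_N^2$ and $\sW_N$ are therefore at most
\[
1+\sum_kt_{m_k}+4\sum_{m,r}(\zeta_{K_{m,r}}-t_m)_+ .
\]
The last sum does not depend on the $J_k$. By \eqref{zeta}, its expectation is at most $C\sum_m(m+2)^{-2}$. In the first sum, use $\sum_k2^{-m_k}\le2$ for the terms with $m_k\le\lceil\log_2N\rceil$, and bound the others by $Nt_{\lceil\log_2N\rceil}$. Both parts are at most $C(\log2d+\ell_2(N))$, which proves \eqref{VW}.

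\step{Step 4: Making the estimates uniform.} Let $\sW_N^\circ(z)$ be $\sW_N(z,z)$ with $\bD'$ replaced by $\bD$. Fix $N$ and $u\ge\max\{2,\log2d+\ell_2(N)\}$, and let $\beta=\beta_u(T)$. We show that, with probability at least $1-e^{-u}$,
\begin{equation}\label{unif0}
\sup_{z\in T}\big(\sU(z)^2+\sV_N(z)^2+\sW_N^\circ(z)\big)\le C\beta^2 .
\end{equation}
Take the vectors in \eqref{hull}, and put $x_k=C_0(u+\log k)$ for a large constant $C_0$. The seminorms $\sU$, $\sV_N$ and $\sV_N'$ are at most $|a|_1$. They change by at most $2|a_i|$ when the $i$th noise matrix is replaced. By \eqref{U}, \eqref{VW} and McDiarmid's inequality, each is at most $C|a^k|_2\sqrt{x_k}\le C\beta$ at $a^k$, except with probability $e^{-x_k}$. Outside these events, convexity bounds all three by $C\beta$ on the whole hull in \eqref{hull}.

The function $\sW_N$ is a seminorm in each argument, so it suffices to bound it on pairs of generators of the hull. If one generator is in the $\ell_1$ ball, use
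\[
\sW_N(a,b)\le\min\{|a|_1\sV_1'(b),\ |b|_1\sV_1(a)\}.
\]
Next let $(a,b)=(a^k,a^l)$ with $k\le l$. Replacing $\bD_i'$ changes $\sW_N(a,b)$ by at most $2|b_i|\sV_1(a)$. Replacing $\bD_i$ changes its conditional mean given $(\bD_i)$ by at most $2|a_i|\,\E\sV_1'(b)\le C|a_i||b|_2\sqrt u$. Two applications of McDiarmid's inequality give, except with probability $2e^{-x_l}$,
\[
\sW_N(a,b)\le C|a|_2|b|_2\big(u+\sqrt{ux_l}\big)+C|b|_2\sqrt{x_l}\;\sV_1(a).
\]
This is at most $C\beta^2$ when $\sV_1(a)\le C\beta$. For $k>l$, exchange the roles of the two copies. The total failure probability is at most $\sum_l(3+4l)e^{-x_l}\le12e^{-C_0u}$.

It remains to remove the primes. The decoupling theorem of \cite{dlPM} states that, for kernels with values in a Banach space,
\[
\Pp\Big(\Big\|\sum_{i\ne l}f_{il}(\bD_i,\bD_l)\Big\|\ge t\Big)\le C\,\Pp\Big(C\Big\|\sum_{i\ne l}f_{il}(\bD_i,\bD_l')\Big\|\ge t\Big).
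\]
The quantity $\sup_T\sW_N^\circ$ is a norm of this form: it is a supremum, over $z$, the intervals and their indices $j$, of a sum of $N$ operator norms. Choosing $C_0$ large proves \eqref{unif0}.

Apply \eqref{unif0} for each $k\ge2$, with $u=q+k$ and the largest $N$ such that $\ell_2(N)\le k$. By \eqref{hyper}, with probability at least $1-\delta$, we have for all $z\in T$ and all $N$
\begin{equation}\label{unif}
\sU(z)\le CB,\qquad\sV_N(z)^2+\sW_N^\circ(z)\le C\,\Gamma(N),\qquad\Gamma(N):=B^2\Big(1+\frac{\ell_2(N)}{q}\Big).
\end{equation}
From now on, fix the noise in this event and fix $z\in T$ with $\kappa^3B^2\le1$. Write $M$ for the corresponding value of $M_n$. All further randomness is auxiliary.

\step{Step 5: Restoring the contractions.} The terms of degree one and two in $\bm F_J$ are
\[
\bm\Lambda_J=\sum_{i\in J}z_i\bm G_{>i}\bD_i\bm G_{<i},\qquad
\bm Q_J=\sum_{i<l\text{ in }J}z_iz_l\,\bm G_{>l}\bD_l\bm G_{(i,l)}\bD_i\bm G_{<i},
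\]
where the products $\bm G_{<i}$ and $\bm G_{>i}$ are taken within the interval $J$.

First consider $J=[1,n]$. Take independent $\nu_k\in\{0,\dots,d\}$ with $\Pp(\nu_k\ge j)=1-s_k\lambda_j$, so that $\bm G_k=\E\bm P_{\nu_k}$. Then
\[
\bm\Lambda_{[1,n]}=\E\sum_iz_i\,\bm P_{\min_{k>i}\nu_k}\,\bD_i\,\bm P_{\min_{k<i}\nu_k},
\]
where an empty minimum equals $d$. Split the sum at an index where $\nu_k$ is smallest. On either side of it, one projection is constant and the other is monotone. Using transposition for the later part, we get
\begin{equation}\label{lin}
\|\bm\Lambda_{[1,n]}\|\le2\,\sU(z)+\max_iz_i\le CB .
\end{equation}

We also need bounds on every interval. Put
\[
\alpha(J):=\max_{K\subset J}\|\bm S_K(z)\|,\qquad
\rho(J):=\max_{K\subset J}\max_j\Big\|\sum_{i<l\text{ in }K}z_iz_l\bD_l\bm P_j\bD_i\Big\|,
\]
with $K$ ranging over intervals, and let $g_K(\lambda)=\prod_{k\in K}(1-s_k\lambda)$. Set $\lambda_*=1/(1+\log M)$. Let $\Theta$ consist of $\lambda_*/2$ and of the eigenvalues $\lambda_j\ge\lambda_*$ rounded down to powers of two. Then $|\Theta|\le C\kappa$. Since $g_K$ is nonincreasing and $g_K(\lambda_*/2)\ge1/2$,
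\begin{equation}\label{scales}
\max_j\lambda_j^p\,g_K(\lambda_j)\le8\sum_{\theta\in\Theta}\theta^pg_K(\theta),\qquad p=0,1,2 .
\end{equation}
Taking $p=1$ and telescoping for each $\theta$ gives $\sum_is_i\|\bm A\bm G_{<i}\|\le8|\Theta|$. So $i\mapsto\bm G_{<i}$ has total variation at most $C\kappa$, and the same holds for $i\mapsto\bm G_{>i}$. Sum by parts once for $\bm\Lambda_J$, and once in each index for $\bm Q_J$. This yields
\begin{equation}\label{abel}
\|\bm\Lambda_J\|\le C\kappa\,\alpha(J),\qquad\|\bm Q_J\|\le C\kappa^2\max_{K\subset J}\|\bm R_K\|,\qquad
\bm R_K:=\sum_{i<l\text{ in }K}z_iz_l\bD_l\bm G_{(i,l)}\bD_i .
\end{equation}

To bound $\bm R_K$, mark both endpoints of $K$, and mark each interior index $k$ independently with probability $s_k\lambda$. Let $p_{xy}(\lambda)$ be the probability that $x<y$ are consecutive marks. The probability of no mark strictly between $i$ and $l$ is $g_{(i,l)}(\lambda)=\sum_{x\le i,\,y\ge l}p_{xy}(\lambda)$. Therefore
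\[
\bm R_K=\sum_{x<y}\ \sum_{x\le i<l\le y}z_iz_l\,\bD_l\,p_{xy}(\bm A)\,\bD_i .
\]
The polynomial $p_{xy}$ is a nonnegative multiple of $\lambda^pg_{(x,y)}(\lambda)$ with $p\le2$. It is log-concave on $[0,1]$, hence unimodal. So $p_{xy}(\bm A)$ is a linear combination of the $\bm P_j$ whose coefficients have absolute sum at most $2\max_jp_{xy}(\lambda_j)$. By \eqref{scales},
\begin{equation}\label{R}
\|\bm R_K\|\le16\sum_{\theta\in\Theta}\sum_{x<y}p_{xy}(\theta)\,\rho([x,y]).
\end{equation}

Now let $\E_\theta$ refer to marking every $k\in[1,n]$ independently with probability $s_k\theta$. Define
\[
\omega_1(J):=\kappa^2\sum_{\theta\in\Theta}\E_\theta\sum_{\substack{x<y\text{ in }J\\ \text{consecutive marks}}}\rho([x,y]),\qquad
\omega_0(J):=\max\sum_k\Big(\kappa^3\big(\alpha(J_k)^2+\rho(J_k)\big)\Big)^{5/4},
\]
where the maximum is over disjoint subintervals of $J$. Both functions are superadditive over disjoint subintervals. In \eqref{R}, only the first and last pairs of marks involve an endpoint of $K$. Hence \eqref{abel} gives
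\begin{equation}\label{Q}
\|\bm Q_J\|\le C\kappa^3\rho(J)+C\omega_1(J).
\end{equation}

The intervals between consecutive marks split by parity into two families of disjoint intervals. The expected number of marks is at most $\log M$, and $\Gamma$ is concave. So \eqref{unif} gives $\omega_1([1,n])\le C\kappa^3\Gamma(\log M)$.

Also by \eqref{unif}, the $k$th largest value of $\alpha^2+\rho$ on disjoint intervals is at most $CB^2\ell_2(k)/k$. So $\omega_0([1,n])\le C(\kappa^3B^2)^{5/4}\le C\kappa^3B^2$.

Let $\omega$ be a large universal multiple of $\omega_0+\omega_1$. We have shown
\begin{gather}
\|\bm\Lambda_J\|\le\omega(J)^{2/5},\qquad\|\bm Q_J\|\le\omega(J)^{4/5}\qquad\text{whenever }\omega(J)\le1,\label{control}\\
\omega([1,n])+\|\bm Q_{[1,n]}\|\le C\Omega,\qquad\Omega:=\kappa^3B^2\big(1+\ell_3(M)/q\big).\label{total}
\end{gather}

\step{Step 6: Summing the higher degrees.} Let $\bm H_J=\bm F_J-\bm G_J-\bm\Lambda_J-\bm Q_J$ and $c_0=250^{-5/2}$. We claim that
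\begin{equation}\label{sew}
\|\bm H_J\|\le250\,\omega(J)^{6/5}\qquad\text{whenever }\omega(J)\le c_0 .
\end{equation}
We use induction on $|J|$, in the manner of \cite{Davie}. Put $w=\omega(J)$. If $|J|\le2$ or $w=0$, then $\bm H_J=0$. Otherwise, let $k$ be the first index with $\omega([\min J,k])>w/2$. The parts $J^-$ and $J^+$ of $J$ before and after $k$ satisfy $\omega(J^\pm)\le w/2$.

Expand $\bm F_J=\bm F_{J^+}\bm F_k\bm F_{J^-}$ into $4\cdot2\cdot4=32$ terms. Those of degree at most two add up to $\bm G_J+\bm\Lambda_J+\bm Q_J$. The two terms with one factor $\bm H$ and two factors $\bm G$ contribute at most $500(w/2)^{6/5}$. Every other term has norm at most $w^{6/5}$, by \eqref{control} and $\|\bm H_{J^\pm}\|\le250w^{6/5}\le w^{4/5}$. Since $250\cdot2^{-1/5}+32\le250$, the claim follows.

If $\omega([1,n])\le c_0$, then \eqref{lin}, \eqref{total} and \eqref{sew} give $\|\bm F_{[1,n]}-\bm G_{[1,n]}\|\le CB+C\Omega$.

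Otherwise $\Omega\ge c$. Cut $[1,n]$ greedily into at most $1+\omega([1,n])/c_0\le C\Omega$ blocks, each consisting of an interval with $\omega\le c_0$ and at most one further index. By \eqref{control}, \eqref{sew} and $\|\bm F_k\|\le2$, the product over a block has norm at most $8$. Thus $\|\bm F_{[1,n]}-\bm G_{[1,n]}\|\le8^{C\Omega}+1$, which is at most $e^{C'\Omega}-1$ for a universal $C'$. In both cases \eqref{ub} holds. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{upper}(b).} We may assume $B>0$. Let $\bm X_i$ be $\bm I_d$ plus a diagonal matrix of independent signs, so that $\mu=1$. Choose $n$ at which the norm defining $B$ is at least $B/2$. Put $\Xi=\sup_{\eta\in\cH}|\sum_{i\le n}z_i\ve_i|$.

We have $z_i\le1/2$, and $z\mapsto z/(1-z)$ is $4$-Lipschitz on $[0,1/2]$. So the contraction principle gives $\|\Xi\|_{L^q}\ge B/16$. Let $p=q/3$, which exceeds $2$ because $q>6.6$. By \eqref{hyper}, $\|\Xi\|_{L^p}\ge cB$ and $\|\Xi\|_{L^{2p}}\le\sqrt3\,\|\Xi\|_{L^p}$.

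By the Paley--Zygmund inequality and symmetry, some schedule has $\sum_iz_i\ve_i\le-\|\Xi\|_{L^p}/3$ with probability at least $3^{-p}/4\ge2\delta/d$. For that schedule, $\prod_i(1+z_i\ve_i)\le e^{-cB}$. Finally, $\bm E_n/M_n=\bm I_d$, and the $d$ diagonal entries of $\bm Z_n/M_n$ give independent trials. One of them succeeds with probability at least $1-e^{-2\delta}>\delta$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.} Put $\psi^2=\min\{d,\ell_2(M)\}^3(1+\ell_3(M)/\log d)$. If $\psi B\le1$, then \eqref{ub} applies whenever $M_n\le M$, and its right side is at most $CB+C\psi^2B^2\le C\psi B$. Hence a universal multiple of $\psi$ is admissible.

For the lower bound we may assume that $M$ is large, since $\phi_d\ge1$. Let $\phi$ be admissible, and take $\delta=\epsilon=1/4$ and $v=1/(4q\phi^2)$. We claim that $v\le1/\log\log\log M$. This is clear if $v<1/\log\log M$.

Otherwise, take the family of Theorem \ref{example}, and extend its matrices to dimension $d$ by the deterministic block $\frac12\bm I_{d-2}$. Then $\phi B_q\le2\phi\sqrt{qv}=1$. By \eqref{adm}, the largest normalized deviation is at most $1$ with probability at least $3/4$. By Theorem \ref{example}, it is at least $(\log\log M)^{3v/4}-1$ with probability at least $3/4$. Hence $(\log\log M)^{3v/4}\le2$, which proves the claim.

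Therefore $\phi^2\ge\log\log\log M/(4q)$, and $q=2+\log4d\le C\log d$. \qed

\begin{remark}
The loss does not occur for scalars. If $d=1$ and $B\le1/2$, then $\log(Z_n/M_n)=\sum_iz_i\Delta_i+O(B^2)$, so \eqref{unif} gives $\phi_1(M)\le C$. The mean in our example has two distinct eigenvalues. Among laws with $k_\Sigma\le k$, for any fixed $k\ge2$, the optimal factor therefore has order $\sqrt{1+\ell_3(M)/\log d}$, uniformly in $d\ge2$. We do not know whether the factor $\min\{d,\ell_2(M)\}^{3/2}$ in Theorem \ref{main} can be removed for general spectra.
\end{remark}

\begin{remark}
Let $\cH$ be the family of all nonincreasing schedules supported on $[1,n]$, $n\ge4$, with $L^2\sum_i\eta_i^2\le v$. Then
\[
c\sqrt{v\log n}\le B_q(\cH)\le C\sqrt{v(q+\log n)} .
\]
To see this, take $L=1$. Summation by parts on dyadic blocks, together with $\sum_k2^k\eta_{2^k}^2\le2v$, gives $B_2\le C\sqrt{v\log n}$. Concentration for Rademacher suprema \cite{LT} then gives $B_q\le CB_2+C\sqrt{qv}$. For the lower bound, let $a=c\sqrt{v/\log n}$. On each complete block $[4^k,4^{k+1})$, take $\eta_i=a2^{1-k}$ if the sum of the signs there is positive, and $\eta_i=a2^{-k}$ otherwise.

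So, once $\kappa^3(1+\ell_3(M_n)/q)B_q\le1$, the normalized deviation is at most $C\sqrt{v\log(nd/\delta)}$ for all these schedules together. By Theorem \ref{upper}(b), the term $\log n$ cannot be replaced by the iterated logarithm that suffices for one schedule.
\end{remark}

\begin{remark}
For the steps $\eta_i=1/n$, $i\le n$, the bound of \cite{HNTW} has order $Le^\mu\sqrt{q/n}$, and that of \cite{PR} has $e^{2\mu}$ in place of $e^\mu$. These steps change with $n$, so a statement for all horizons concerns a family of schedules. The schedules with $2^k\le n<2^{k+1}$ have $B_u\le CL\sqrt{u2^{-k}}$ and $M_n\le e^\mu$. Apply Theorem \ref{upper}(a) to them with failure probability $\delta/(k+2)^2$, and put $q_n=q+\ell_2(n)$. With probability at least $1-\delta$,
\[
\Big\|\prod_{i=n}^1\Big(\bm I_d+\frac{\bm X_i}{n}\Big)-\Big(\bm I_d+\frac{\bm\Sigma}{n}\Big)^n\Big\|\le CLe^\mu\sqrt{\frac{q_n}{n}}
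\qquad\text{for all $n$ with }n\ge CL^2q_n\,\ell_1(\mu)^8 .
\]
\end{remark}

\end{document}
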